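# What a frozen discriminator sees: the limit of the GAN discriminator and change-point estimation for time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change point in a time series can be sought by training a generative adversarial network (GAN) on an initial block and monitoring its loss afterwards. The discriminator never sees post-change data, so it is unclear which changes it responds to. We answer this question for the Wasserstein GAN with $m$ noise samples and a sufficiently long training block in dimension $D\ge3$. Although the generator is consistent, the discriminator learns the density $\rho$ of the data: after centering and multiplication by $m^{1/D}$, it converges weakly to a positive multiple of $\rho^{-1/D}$, up to an additive constant. The monitored loss therefore converges to a strictly proper scoring rule, and we obtain an explicit formula for its jump. Every change that does not lower a certain Rényi entropy raises the loss and is located within $O_P(\log m)$ observations. Other changes lower the loss, and some large changes leave it unchanged to leading order.

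## 1. Introduction

Let $\{X_t\}$ be a $p$-dimensional time series whose windows of length $l$ have density $\rho$ on $\mathbb R^D$, $D=lp$, before an unknown time $\tau$, and density $\tilde\rho$ afterwards. Lu, Mo, Xiao, Xu and Yao (2022) estimate $\tau$ by training a GAN on the first block, freezing both networks, and looking for a jump in the loss on later blocks. We ask what function the frozen discriminator is, and which changes make the loss jump.

Their algorithm rests on the expectation that data from a different law produce a larger loss. Their error bound does not imply this, since it concerns only the generator. Indeed, if the generator reproduces the data law, every discriminator is optimal for the population problem. Whatever the discriminator knows must come from the small error that the generator cannot remove.

We study the case where this error is due to the finite noise sample in the empirical GAN objective. The discriminator then oscillates with slope one on the scale $m^{-1/D}$. Under these oscillations lies a deterministic profile of height $m^{-1/D}$, which decides the response to a change.

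### 1.1. Literature review

The optimal discriminator of the original GAN is constant when the generator is exact [Goodfellow et al. (2014)]. Dai et al. (2017) therefore added a regularizer to the objective so that the discriminator retains information on the density. Unmodified discriminators are nevertheless used as anomaly scores, with low values read as anomalous; see Li et al. (2019) and, for the Wasserstein GAN of Arjovsky et al. (2017), Thummala et al. (2026). The theory in Huang et al. (2022), Lu et al. (2022) and Stéphanovitch et al. (2022) describes the generator.

The closest results are the mismatch formulas of vector quantization, which give the distortion of a codebook designed for one law and applied to another [Bucklew (1984); Graf, Luschgy and Pagès (2008)]. There the weights of the points are free. The dual potential is then the distance to the codebook, and the optimal cost is concave in the law. Both properties fail for a GAN, whose generated points have equal weights. Its potential involves $m$ unknown offsets, determined by a global transport problem.

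For equal weights, Quattrocchi (2024) bounded the optimal cost above and below by multiples of $m^{-1/D}\int\rho^{1-1/D}$. The same integral appears for random points in Dereich, Scheutzow and Schottstedt (2013). These results concern the cost, whose leading term does not determine the discriminator (see Remark 3.2). González-Sanz, Mordant and Sheng (2026) study empirical potentials around a population potential, whereas in our problem every 1-Lipschitz function is a population potential. We know of no earlier identification of the limit of the potentials of optimal equal-weight approximations.

### 1.2. Our contributions

Our first result identifies the limit of the trained discriminator. It holds for dependent data with unbounded support, and for every sufficiently accurate solution of the training problem. The proof compares two perturbations: moving the generated points alone, and moving them together with the data. This adapts the virial argument of statistical mechanics.

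Our second result gives the limiting ratio of the losses after and before the change, with no unknown constant. We deduce which changes are visible, and we locate each visible change within $O_P(\log m)$ observations.

### 1.3. Organization of the paper and some notations

Section 2 states the assumptions and Section 3 the main results. Section 4 treats Gaussian examples, and Section 5 contains the proofs.

We write $|\cdot|$ for the Euclidean norm, $\sigma f=\int f\,\mathrm d\sigma$, and $\mathrm{Lip}_1$ for the 1-Lipschitz functions on $\mathbb R^D$. The norm of $L^2(\pi)$, where $\pi=\rho\,\mathrm dx$, is $\|\cdot\|$. For measures of equal mass,
$$W(\sigma,\sigma')=\sup_{f\in\mathrm{Lip}_1}(\sigma-\sigma')f$$
is the Wasserstein distance. Let $\mathcal M_m$ be the set of measures $\frac1m\sum_{j=1}^m\delta_{y_j}$, with repetitions allowed. Put
$$V_m(\sigma)=\min_{\mu\in\mathcal M_m}W(\sigma,\mu),\qquad r=m^{-1/D},\qquad I(\rho)=\int\rho^{1-1/D}\,\mathrm dx,$$
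$$\kappa=\inf_{k\ge1}k^{1/D}V_k(\mathrm{Unif}[0,1]^D)\in(0,\infty).$$
Positive constants $c,C$ may depend on $D$ and on the laws of the series, but not on the sample sizes.

## 2. Preliminaries

### 2.1. Time Series Assumptions

Let $\varepsilon_t$, $t\in\mathbb Z$, be i.i.d. and $\xi_t=(\ldots,\varepsilon_{t-1},\varepsilon_t)$. We observe $X_t=G(\xi_t)$ for $t\le\tau$ and $X_t=\tilde G(\xi_t)$ for $t>\tau$. The rolling windows are $X'_t=(X_t,\ldots,X_{t+l-1})\in\mathbb R^D$. Their stationary laws under $G$ and $\tilde G$ are $\pi$ and $\tilde\pi$.

**Assumption 2.1.** Both $G$ and $\tilde G$ satisfy geometric moment contraction [Wu (2005)]. For $G$ this means that, with $\xi_0'$ an independent copy of $\xi_0$,
$$\mathbb E|G(\xi_t)-G(\xi'_0,\varepsilon_1,\ldots,\varepsilon_t)|\le Ce^{-ct}.$$

**Assumption 2.2.** The dimension $D\ge3$ is fixed. The law $\pi$ has density $\rho=e^{-U}$, where $U$ is smooth with bounded Hessian, and it satisfies a Poincaré inequality $\|u-\pi u\|\le C\|\nabla u\|$. The law $\tilde\pi$ has a density $\tilde\rho$ with $\tilde\rho/\rho\in L^2(\pi)$.

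Every nondegenerate Gaussian $\pi$ is allowed. The density $\rho$ is bounded, since
$$1\ge\rho(x)\int e^{-\nabla U(x)\cdot a-C|a|^2}\,\mathrm da\ge c\rho(x).$$
The Poincaré inequality gives an exponential moment, $\pi e^{c|x|}<\infty$ [Gromov and Milman (1983)]. By Hölder's inequality, $\rho^{-1/D}\in L^2(\pi)$, and $\tilde\pi$ also has an exponential moment.

### 2.2. The GAN and Its Frozen Loss

Split the windows $X'_1,\ldots,X'_N$ into $M$ consecutive blocks $B_1,\ldots,B_M$ of size $n$, and assume $2n\le\tau\le N-n$. Let $\pi_n$ be the empirical law of $B_1$, and let $z_1,\ldots,z_m$ be independent standard normal variables. The training problem of Lu et al. (2022) is
$$\min_{g\in\mathcal G}\max_{d\in\mathcal D}\Big\{\pi_nd-\frac1m\sum_{j=1}^md(g(z_j))\Big\}.\tag{2.1}$$
Here $\mathcal G$ and $\mathcal D$ are families of ReLU networks, and we normalize the Lipschitz bound so that $\mathcal D\subset\mathrm{Lip}_1$. For the trained pair $(\hat g,\hat d)$, set
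$$\hat\mu=\frac1m\sum_{j=1}^m\delta_{\hat g(z_j)},\qquad \mathcal L_i=\frac1n\sum_{X'_t\in B_i}\hat d(X'_t)-\hat\mu\hat d.$$

### 2.3. DNN Model Assumptions

The architectures matter only through the accuracy of training.

**Assumption 2.3.** As $n\to\infty$, we have $m\to\infty$ and $m\le n^\theta$ for some $\theta<D/(D+4)$. The trained pair depends only on $B_1$ and on randomness independent of the series. Moreover $\hat d\in\mathrm{Lip}_1$ and, for some $\eta_n=o_P(r^3)$,
$$W(\pi_n,\hat\mu)\le V_m(\pi_n)+\eta_n,\qquad(\pi_n-\hat\mu)\hat d\ge W(\pi_n,\hat\mu)-\eta_n.\tag{2.2}$$

**Remark 2.4.** Solutions of (2.1) satisfy (2.2) when the networks have bias terms and their size and norm bounds are large enough. To see this, let the generators take values in $A=[-\log^2n,\log^2n]^D$. With probability tending to one, $A$ contains $B_1$, and hence supports a minimizer for $V_m(\pi_n)$. One hidden layer of width $m$ interpolates any points of $A$ at $z_1,\ldots,z_m$.

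For a finite set $S$ of unit vectors, the functions $\min_i\{w_i+\max_{u\in S}u\cdot(x-y_i)\}$ are 1-Lipschitz ReLU networks. Finitely many of them approximate all of $\mathrm{Lip}_1$ on $A$ within $1/n$, up to constants. If $\mathcal D$ contains these, then (2.2) holds with $\eta_n=2/n$.

**Remark 2.5.** Lu et al. (2022) run their algorithm with as many noise samples as observations. If $m=n$, an interpolating generator copies $B_1$ and every discriminator is optimal, so (2.1) says nothing about $\hat d$. This is why we take $m$ smaller. We do not treat training with fresh noise at each step, or generators too small to interpolate.

## 3. Main Results

### 3.1. The limit of the discriminator

Define
$$F_n=m^{1/D}(\hat d-\pi\hat d),\qquad\psi=\kappa\Big(1-\frac1D\Big)\big(\rho^{-1/D}-I(\rho)\big).$$

**Theorem 3.1 (Limit of the Discriminator).** Under Assumptions 2.1–2.3, $\|F_n\|=O_P(1)$, and for every $h\in L^2(\pi)$,
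$$\int F_nh\,\mathrm d\pi\ \xrightarrow{P}\ \int\psi h\,\mathrm d\pi .$$
Moreover, $m^{1/D}\mathcal L_1\xrightarrow{P}\kappa I(\rho)$.

The discriminator is trained to be large on real data, yet its local average is largest where real data are rare. The sign is thus opposite to the usual reading of $\hat d$ as a score of typicality.

**Remark 3.2.** Accuracy beyond the leading order of the loss is necessary. For any $u\in\mathrm{Lip}_1$, the function $(1-r)\hat d+ru$ satisfies (2.2) with error $O_P(r^2)$, and its rescaled limit is $\psi+u-\pi u$. Hence $o_P(r^3)$ cannot be weakened to $O_P(r^2)$, although the loss itself has order $r$.

### 3.2. Change-point estimation for time series

Put
$$\Lambda(\rho,\tilde\rho)=\frac1D+\Big(1-\frac1D\Big)\frac{\int\tilde\rho\,\rho^{-1/D}\,\mathrm dx}{\int\rho^{1-1/D}\,\mathrm dx}.$$
In place of the third stage of the algorithm of Lu et al. (2022), we use the cumulative sum estimator
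$$\hat\tau\in\arg\min_{2n\le k\le N}\ (\mathcal L_M-\mathcal L_1)\sum_{2n<t\le k}\Big\{\hat d(X'_t)-\hat\mu\hat d-\frac{\mathcal L_1+\mathcal L_M}2\Big\}.$$

**Theorem 3.3 (Response to a Change).** Let Assumptions 2.1–2.3 hold, and write $\Lambda=\Lambda(\rho,\tilde\rho)$.

(i) Let $a_i$ be the fraction of indices in $B_i$ that exceed $\tau$. For every deterministic sequence of block indices $i$,
$$\mathcal L_i/\mathcal L_1=1+a_i(\Lambda-1)+o_P(1).$$

(ii) If $\Lambda\ne1$, then $|\hat\tau-\tau|=O_P(\log m)$.

The second stage of their algorithm selects the adjacent blocks with the largest gap $|\mathcal L_{i+1}-\mathcal L_i|$. By (i), if $M$ is fixed and $\Lambda\neq1$, these blocks contain $\tau$ with probability tending to one. They evaluate each loss with $n$ new noise samples. For the generators of Remark 2.4, this changes each gap by $O_P(n^{-1/2}\log^2n)=o_P(r)$, so the conclusion is the same.

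**Corollary 3.4.** If $\tilde\pi\ne\pi$, then $\Lambda(\rho,\tilde\rho)>I(\tilde\rho)/I(\rho)$. Hence every change that does not lower the Rényi entropy $D\log I(\rho)$ raises the loss. If Assumption 2.2 also holds with the two laws exchanged, then
$$\Lambda(\rho,\tilde\rho)\,\Lambda(\tilde\rho,\rho)>1.$$

*Proof.* The weighted arithmetic–geometric mean inequality gives $\frac1D\rho+(1-\frac1D)\tilde\rho\ge\rho^{1/D}\tilde\rho^{1-1/D}$, strictly where $\rho\ne\tilde\rho$. Multiply by $\rho^{-1/D}$ and integrate. The last claim is the product of the two resulting inequalities. ∎

Thus the limiting loss $\kappa I(\rho)\Lambda(\rho,\tilde\rho)$ is uniquely minimized over $\rho$ at $\tilde\rho$. It is a strictly proper scoring rule of power type; see Gneiting and Raftery (2007).

The proof of Theorem 3.3(i) does not use the direction of time. So when the assumptions hold in both directions, **every change raises the loss of at least one of the two GANs trained on the first and on the last block**.

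## 4. Examples

Let $\pi=N(a,\Sigma)$ and $\tilde\pi=N(a+b,s\Sigma)$ with $0<s<2$, and put $\lambda=b^\top\Sigma^{-1}b$. Assumption 2.2 holds, and a Gaussian integral gives
$$\Lambda=\frac1D+\Big(1-\frac1D\Big)\Big(\frac{D-1}{D-s}\Big)^{D/2}\exp\Big\{\frac{\lambda}{2(D-s)}\Big\}.$$

### 4.1. A change of mean

For $s=1$ and $b\neq0$ the loss rises, although only to second order in a small $b$. The two stationary laws in the AR(2) experiment of Lu et al. (2022) have $D=23$, $\Sigma=\frac{100}{63}\mathrm{Id}$ and $b=\frac{20}9(1,\ldots,1)$. This gives the limiting ratio $\Lambda\approx4.9$.

### 4.2. Changes that lower the loss or leave it unchanged

If $b=0$ and $s<1$, then $\Lambda<1$. The post-change blocks then have a smaller loss than the training block.

If $s<1$ and $\lambda=D(D-s)\log\frac{D-s}{D-1}$, then $\Lambda=1$. For $s=1/2$ and large $D$, the covariance is halved and the mean moves by a Mahalanobis distance of about $\sqrt{D/2}$, yet $\mathcal L_i/\mathcal L_1\to1$ for every block. We make no claim about lower-order terms when $\Lambda=1$.

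## 5. Proofs of Theorems 3.1 and 3.3

### 5.1. Auxiliary lemmas

Call $\mu\in\mathcal M_m$ an *$\eta$-minimizer* if $W(\pi,\mu)\le V_m(\pi)+\eta$. Throughout, $\gamma$ denotes an optimal coupling of $\pi$ and $\mu$, with coordinates $(x,y)$.

We use the upper bound of Quattrocchi (2024, Theorem 1.1): for every density $\rho$ with a finite moment of some order greater than $D/(D-1)$,
$$\limsup_{m\to\infty}V_m(\pi)/r\le\kappa I(\rho).\tag{5.1}$$
In particular $V_m(\pi)\le Cr$.

#### 5.1.1. Generator approximation error

The decomposition in the first lemma is that of Chevallier (2018).

**Lemma 5.1 (Rounding).** Let $\sigma$ have mass $\alpha=k/m$, $k\in\mathbb N$, and be carried by a cube of side $a$. There is $\sigma^\sharp=\frac1m\sum_{j=1}^k\delta_{x_j}$ with
$$W(\sigma,\sigma^\sharp)\le C_D\,a\,r\,\alpha^{1-1/D}.$$
If $\sigma\le\mu\in\mathcal M_m$, one can take $\sigma^\sharp\le\mu$.

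*Proof.* When mass $j/m$ remains, split the cube into $\lfloor j^{1/D}\rfloor^D\le j$ equal subcubes. One of them contains a piece of mass $1/m$, of diameter at most $C_Daj^{-1/D}$. Remove this piece and replace it by an atom in its support. Summing over $j=k,\ldots,1$ gives the bound.

If $\sigma\le\frac1m\sum_i\delta_{y_i}$, the supports of any $J$ pieces together contain $y_i$ for at least $J$ indices $i$. By Hall's theorem, the atoms can be chosen with distinct indices. ∎

**Lemma 5.2 (Long Displacements).** Let $\pi$ have a density and an exponential moment. For every $r^3$-minimizer,
$$\int\min(|x-y|,1)^2\,\mathrm d\gamma\le Cr^2.$$

*Proof.* For $s\ge r$ let $\alpha=\gamma(s<|x-y|\le2s)$. We claim that
$$\alpha\le C\big(r/\min(s,1)\big)^{5/2}.\tag{5.2}$$
This is clear if $\alpha<4/m$. Otherwise take $R=C\log(2/\alpha)$ with $\pi(|x|>R)\le\alpha/2$. Choose $\gamma'\le\gamma$ carried by $\{s<|x-y|\le2s,\ |x|\le R\}$, whose mass is a multiple of $1/m$ in $[\alpha/4,\alpha/2]$.

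The marginals $\sigma_1\le\pi$ and $\sigma_2\le\mu$ of $\gamma'$ lie in a cube of side $2R+4s$. By Lemma 5.1, $\mu'=\mu-\sigma_2^\sharp+\sigma_1^\sharp$ belongs to $\mathcal M_m$, and
$$\pi-\mu'=[(\pi-\sigma_1)-(\mu-\sigma_2)]+(\sigma_1-\sigma_1^\sharp)-(\sigma_2-\sigma_2^\sharp).$$
The bracket is transported by $\gamma-\gamma'$. Since $1-1/D>3/5$, we obtain
$$W(\pi,\mu)-r^3\le W(\pi,\mu')\le W(\pi,\mu)-s\alpha/4+Cr(1+s)\alpha^{3/5}.$$
This implies (5.2), because $r^3/s\le(r/\min(s,1))^{5/2}$.

Now sum over $s=2^jr$, $j\ge0$. The scales $s\le1$ contribute at most $Cr^2\sum_j2^{-j/2}$. The scales $1<s\le1/r$ contribute at most $Cr^{5/2}\log(2/r)$. Finally, $\gamma(|x-y|>1/r)\le rW(\pi,\mu)\le Cr^2$, and displacements of length at most $r$ contribute at most $r^2$. ∎

We also need equality in (5.1).

**Lemma 5.3.** If $\rho$ is continuous and positive and has an exponential moment, then $V_m(\pi)/r\to\kappa I(\rho)$.

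*Proof.* Let $\mu$ be a minimizer. Fix a large cube and a small $\epsilon>0$. Partition the cube into cubes $Q$ of side $a$, and let $Q'$ be the concentric cube of side $(1+\epsilon)a$. Choose $a$ so small that $\rho_Q:=\sup_{Q'}\rho\le(1+\epsilon)\inf_{Q'}\rho$ for every $Q$.

Let $\gamma_Q$ be the restriction of $\gamma$ to $Q'\times Q$, with marginals $\sigma_1,\sigma_2$. By Lemma 5.2, the measure $\mu|_Q-\sigma_2$ has mass $O(r^2)$.

Put $k=\lceil m\rho_Q\operatorname{vol}(Q')\rceil$, and let $\nu$ be uniform on $Q'$ with mass $k/m$, so that $\nu\ge\sigma_1$. Since $\mu(Q)\to\pi(Q)$, for large $m$ the number $\alpha=k/m-\mu(Q)$ is a positive multiple of $1/m$ with $\alpha\le C_D\epsilon\rho_Qa^D$.

Write $\nu-\sigma_1=\sigma_3+\sigma_4$ with nonnegative terms, where $\sigma_3$ has mass $\alpha$. Then $\sigma_4$ has the same mass as $\mu|_Q-\sigma_2$. Lemma 5.1 gives
$$W(\nu,\mu|_Q+\sigma_3^\sharp)\le\int|x-y|\,\mathrm d\gamma_Q+C_Dr\epsilon^{1-1/D}\rho_Q^{1-1/D}a^D+O(r^2).$$
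The measure $\mu|_Q+\sigma_3^\sharp$ consists of $k$ atoms of mass $1/m$. By scaling and the definition of $\kappa$, the left side is at least $\kappa r\rho_Q^{1-1/D}a^D$. Summing over $Q$ yields
$$\liminf_{m\to\infty}V_m(\pi)/r\ge(\kappa-C_D\epsilon^{1-1/D})\sum_Q\int_Q\rho^{1-1/D}\,\mathrm dx.$$
Let $\epsilon\to0$, enlarge the cube, and use (5.1). ∎

#### 5.1.2. Test functions

From now on Assumption 2.2 holds. A *test pair* consists of
$$v=\nabla u,\qquad h=-\rho^{-1}\operatorname{div}(\rho v),\qquad u\in C_c^\infty(\mathbb R^D).$$
For Lipschitz $f$ we have $\int fh\,\mathrm d\pi=\int\nabla f\cdot v\,\mathrm d\pi$.

**Lemma 5.4.** The functions $h$ are dense in the mean-zero subspace of $L^2(\pi)$. For each test pair, $w=v\sqrt\rho$ satisfies $\|w\|_{H^1(\mathrm dx)}\le C\|h\|$, and there is $H\ge0$ with $\|H\|\le C\|h\|$ and
$$|v(x)-v(x')|\le\min(|x-x'|,1)\,\big(H(x)+H(x')\big).\tag{5.3}$$

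*Proof.* If $\phi\in L^2(\pi)$ is orthogonal to every $h$, then $\operatorname{div}(\rho\nabla\phi)=0$, so $\phi$ is smooth. Testing against $\chi^2\phi$, with $\chi\in C_c^\infty$, gives $\|\chi\nabla\phi\|\le2\|\phi\nabla\chi\|$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $\phi$ is constant. This proves density.

The identity $\|v\|^2=\int uh\,\mathrm d\pi$ and the Poincaré inequality give $\|v\|\le C\|h\|$. Bochner's identity
$$\|h\|^2=\|\nabla v\|^2+\int v^\top\nabla^2U\,v\,\mathrm d\pi$$
then gives $\|\nabla v\|\le C\|h\|$. Integration by parts yields
$$\big\||\nabla U|v\big\|^2=\int\operatorname{div}(|v|^2\nabla U)\,\mathrm d\pi\le C\|v\|^2+2\big\||\nabla U|v\big\|\,\|\nabla v\|.$$
Hence $\||\nabla U|v\|\le C\|h\|$, and the bound on $w$ follows.

Let $w^*$ be the Hardy–Littlewood maximal function of $|\nabla w|$. Then $\|w^*\|_{L^2(\mathrm dx)}\le C\|h\|$ and
$$|w(x)-w(x')|\le C|x-x'|\big(w^*(x)+w^*(x')\big);$$
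see Hajłasz (1996). Suppose that $|x-x'|\le1$ and, by symmetry, that $\rho(x)\ge\rho(x')$. We have
$$v(x)-v(x')=\frac{w(x)-w(x')}{\sqrt{\rho(x)}}-v(x')\big(1-e^{-(U(x')-U(x))/2}\big)$$
and $0\le U(x')-U(x)\le C(1+|\nabla U(x')|)|x-x'|$. So (5.3) holds with
$$H=C\big(w^*\rho^{-1/2}+(1+|\nabla U|)|v|\big).$$
For $|x-x'|>1$ it holds because $H\ge|v|$. ∎

#### 5.1.3. The population discriminator

**Lemma 5.5 (Limit of the Potential).** Let $\mu$ be an $\eta$-minimizer with $\eta\le r^3$, and let $f\in\mathrm{Lip}_1$ satisfy $(\pi-\mu)f=W(\pi,\mu)$. Then $\|f-\pi f\|\le Cr$. If $m\to\infty$ and $\eta=o(r^3)$, then $(f-\pi f)/r\to\psi$ weakly in $L^2(\pi)$.

*Proof.* Write $\mu=\frac1m\sum_j\delta_{y_j}$ and $\gamma=\frac1m\sum_j\gamma_j\otimes\delta_{y_j}$, where the $\gamma_j$ are probability measures with average $\pi$.

Duality gives $f(x)-f(y)=|x-y|$ for $\gamma$-almost every $(x,y)$. Since $\pi$ has a density, almost surely $x\neq y$ and $f$ is differentiable at $x$. Therefore $\nabla f(x)=(x-y)/|x-y|$. The arithmetic–geometric mean inequality then shows that, for $\gamma$-almost every $(x,y)$ and all $a\in\mathbb R^D$,
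$$|x-y+a|\le|x-y|+\nabla f(x)\cdot a+\frac{|a|^2}{2|x-y|}.\tag{5.4}$$

*Step 1: Moving the generated points.* Each $\gamma_j$ has density at most $Cm$, so
$$\int|x-y_j|^{-1}\,\mathrm d\gamma_j\le r^{-1}+Cmr^{D-1}\le C/r.$$
Replace each $y_j$ by $y_j+ta_j$, for arbitrary vectors $a_j$. The cost falls by at most $\eta$. Applying (5.4) and optimizing over $t\in\mathbb R$ gives
$$\Big|\frac1m\sum_j\int\nabla f\cdot a_j\,\mathrm d\gamma_j\Big|\le C\sqrt{\eta/r}\,\Big(\frac1m\sum_j|a_j|^2\Big)^{1/2}.\tag{5.5}$$

*Step 2: The $L^2$ bound.* Take a test pair and put $a_j=\int v\,\mathrm d\gamma_j$, so that $\frac1m\sum_j|a_j|^2\le\|v\|^2$. By (5.5),
$$\Big|\int fh\,\mathrm d\pi\Big|\le Cr\|v\|+\frac1m\sum_j\iint|v(x)-v(x')|\,\mathrm d\gamma_j(x)\,\mathrm d\gamma_j(x').$$
Apply (5.3), together with
$$\min(|x-x'|,1)\le\min(|x-y_j|,1)+\min(|x'-y_j|,1).$$
By the Cauchy–Schwarz inequality and Lemma 5.2, the last sum is at most $Cr\|H\|$. Thus $|\int fh\,\mathrm d\pi|\le Cr\|h\|$, and density gives $\|f-\pi f\|\le Cr$.

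*Step 3: Moving data and generated points together.* Fix a test pair and let $\eta=o(r^3)$. Taking $a_j=v(y_j)$ in (5.5) gives
$$\int fh\,\mathrm d\pi=T_m+o(r),\qquad T_m:=\int\nabla f(x)\cdot\big(v(x)-v(y)\big)\,\mathrm d\gamma.$$
Since $v$ is Lipschitz, $T_m/r$ is bounded.

For small $|t|$, the map $\Phi_t(x)=x+tv(x)$ is a diffeomorphism equal to the identity outside a compact set. It sends $\mu$ into $\mathcal M_m$, and it sends $\pi$ to a law $\pi^{(t)}$ whose density $\rho_t$ satisfies the hypotheses of Lemma 5.3. Push $\gamma$ forward by $\Phi_t$ in both coordinates and use (5.4) with $a=t(v(x)-v(y))$. This gives
$$V_m(\pi^{(t)})\le V_m(\pi)+\eta+tT_m+C_vt^2r.$$
Let $T$ be a limit point of $T_m/r$. By Lemma 5.3, for small $t$ of either sign,
$$\kappa\big(I(\rho_t)-I(\rho)\big)\le tT+C_vt^2.$$
A change of variables gives $I(\rho_t)=\int\rho^{1-1/D}(\det\nabla\Phi_t)^{1/D}\,\mathrm dx$. Letting $t\to0$ from both sides, and then integrating by parts, we find
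$$T=\frac\kappa D\int\rho^{1-1/D}\operatorname{div}v\,\mathrm dx=\int\nabla\psi\cdot v\,\mathrm d\pi=\int\psi h\,\mathrm d\pi.$$
Hence $r^{-1}\int fh\,\mathrm d\pi\to\int\psi h\,\mathrm d\pi$ for every test pair. Weak convergence follows from Step 2, density and $\pi\psi=0$. ∎

**Lemma 5.6 (Stability).** Let $\mu$ and $f$ be as in Lemma 5.5, with $0<\eta\le r^3$. If $\bar f\in\mathrm{Lip}_1$ and $(\pi-\mu)\bar f\ge W(\pi,\mu)-\eta$, then $u=\bar f-f$ satisfies
$$\|u-\pi u\|\le C\eta^{1/3}.$$

*Proof.* Let $b(x)\ge0$ be the conditional mean under $\gamma$, given $x$, of $|x-y|-\bar f(x)+\bar f(y)$. Then $\pi b\le\eta$. Put $\ell(x)=\min_j|x-y_j|$. Combining $\bar f(x+a)\le\bar f(y)+|x+a-y|$ with (5.4), we get, for almost every $x$ and all $a$,
$$\bar f(x+a)-\bar f(x)-\nabla f(x)\cdot a\le b(x)+\frac{|a|^2}{2\ell(x)}.$$

Let $s=\eta^{1/3}\le r$. A subscript $s$ denotes convolution with a standard nonnegative mollifier supported in the ball of radius $s$. Convolving the last inequality and using $|\nabla^2\bar f_s|\le C/s$ gives
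$$\nabla u_s\cdot a\le b_s+\omega|a|^2,\qquad\omega:=C/s+(1/\ell)_s.$$
Optimizing over $a$ yields $|\nabla u_s|^2\le4b_s\omega$.

Next, $1/\ell\le1/r+\mathbf 1_{\{\ell<r\}}/\ell$, and the last term has $L^{D/2}(\mathrm dx)$ norm at most $(Cmr^{D/2})^{2/D}\le C/r$. For a test pair, the Young, Hölder and Sobolev inequalities therefore give
$$\int\omega|v|^2\,\mathrm d\pi=\int\omega|w|^2\,\mathrm dx\le\frac Cs\|w\|_{H^1(\mathrm dx)}^2\le\frac Cs\|h\|^2.$$

Since $|\nabla U(x)|\le C(1+|x|)$, we have $\rho(x)\le C\rho(x')$ whenever $|x|\le1/s$ and $|x-x'|\le s$. Hence $\int_{|x|\le1/s}b_s\,\mathrm d\pi\le C\eta$. Outside this ball we use $|\nabla u_s|\le2$ and $\pi(|x|>1/s)\le Cs^2$. By the Cauchy–Schwarz inequality,
$$\Big|\int u_sh\,\mathrm d\pi\Big|=\Big|\int\nabla u_s\cdot v\,\mathrm d\pi\Big|\le C\big(\sqrt{\eta/s}+s\big)\|h\|\le Cs\|h\|.$$
Density and $|u-u_s|\le2s$ complete the proof. ∎

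#### 5.1.4. Statistical error

We use the Kolmogorov–Tikhomirov bound. On a ball of radius $R$ about the origin, the functions $f\in\mathrm{Lip}_1$ with $|f(0)|\le R$ have a uniform $\epsilon$-net of log-cardinality at most $C(R/\epsilon)^D$.

**Lemma 5.7.** Let $Y_t$ be the windows of either stationary series, with law $\sigma$. For deterministic $k\le n$ put
$$E_n(f)=\frac1n\sum_{t=1}^k\big(f(Y_t)-\sigma f\big).$$

(i) If $\mathcal F\subset\mathrm{Lip}_1$ is deterministic and $\log|\mathcal F|\le m(\log n)^{O(1)}$, then $\max_{\mathcal F}|E_n|=o_P(r^3)$.

(ii) We have $\sup_{\mathrm{Lip}_1}|E_n|=o_P(r)$.

*Proof.* We may assume $f(0)=0$. As in Lu et al. (2022), we pass to a finitely dependent sequence. Put $q=\lceil\log^2n\rceil$. Let $Z_t$ be the conditional mean of $Y_t$ given its last $q$ innovations, projected onto the ball of radius $q$. Assumption 2.1 and the exponential moment give $\mathbb E|Y_t-Z_t|=O(1/n)$. Replacing $Y_t$ by $Z_t$, in both the sum and its centering, changes $E_n$ by $O_P(1/n)$, uniformly on $\mathrm{Lip}_1$.

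The $Z_t$ are independent within each residue class modulo $q$. By Hölder's inequality and Hoeffding's lemma, the new process has sub-Gaussian increments with respect to $C\sqrt{q/n}$ times the uniform distance on the ball. Dudley's entropy bound, split at $\epsilon=r$, shows that its expected maximum modulus over $\mathcal F$ is at most
$$C\sqrt{\frac qn}\Big(r\sqrt{\log(2|\mathcal F|)}+\int_r^\infty(q/\epsilon)^{D/2}\,\mathrm d\epsilon\Big)\le r\sqrt{\frac mn}\,(\log n)^{O(1)}.$$
This is $o(r^3)$, because $m^{1+4/D}/n$ decays polynomially in $n$. This proves (i). For (ii), apply the same bound to an $(r/\log n)$-net on the ball. ∎

### 5.2. Proof of Theorem 3.1

Normalize $\hat d(0)=0$ and write $y_j=\hat g(z_j)$.

*Step 1: Passing to the population.* Comparison with $\delta_0\in\mathcal M_m$ gives
$$\frac1m\sum_j|y_j|\le2\pi_n|x|+\eta_n=O_P(1).$$
Since $m=o(n)$, all $|y_j|\le n$ with probability tending to one. For large $n$, the same bound holds for the atoms of a minimizer for $V_m(\pi)$.

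Let $\mathcal C$ be the class of functions $\min_{j\le m}(w_j+|x-x_j|)$ with $|w_j|,|x_j|\le n$. It has a uniform $1/n$-net of log-cardinality at most $Cm\log n$. Since $1/n=o(r^3)$, Lemma 5.7(i) gives
$$\Delta:=\sup_{f\in\mathcal C}|(\pi_n-\pi)f|=o_P(r^3).$$

For $\mu=\frac1m\sum_j\delta_{x_j}$ and $f\in\mathrm{Lip}_1$, define $f^\mu(x)=\min_j(f(x_j)+|x-x_j|)$. This function is 1-Lipschitz, dominates $f$, and equals $f$ at every $x_j$. If all $|x_j|\le n$, the suprema defining $W(\pi,\mu)$ and $W(\pi_n,\mu)$ can therefore be restricted to $\mathcal C$, so they differ by at most $\Delta$.

Put $\bar f=\hat d^{\hat\mu}$. By (2.2),
$$W(\pi,\hat\mu)\le V_m(\pi)+\eta_n+2\Delta,\qquad(\pi-\hat\mu)\bar f\ge W(\pi,\hat\mu)-\eta_n-2\Delta.$$
Also $\mathcal L_1=V_m(\pi)+o_P(r^3)$, so Lemma 5.3 gives the limit of $\mathcal L_1/r$.

Choose a deterministic $\eta=o(r^3)$ that exceeds $\eta_n+2\Delta$ with probability tending to one. Lemmas 5.5 and 5.6 apply along every sequence of pairs with accuracy $\eta$. For each fixed $h$, their conclusions are thus uniform over such pairs. This proves the theorem with $\bar f$ in place of $\hat d$.

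*Step 2: Replacing $\bar f$ by $\hat d$.* It remains to show that $\chi=(\bar f-\hat d)/2$ satisfies $\|\chi\|=o_P(r)$. This function is nonnegative and 1-Lipschitz. Since it vanishes at the $y_j$, (2.2) gives $\pi_n\chi\le\eta_n/2$. Hence $\chi(0)\le\pi_n\chi+\pi_n|x|=O_P(1)$ and $\pi\chi^5=O_P(1)$.

Let $s=r/\log n$ and $R=\log^2n$. Take a Kolmogorov–Tikhomirov $s$-net $\mathcal N\subset\mathrm{Lip}_1$ on the ball of radius $R$. With probability tending to one, this ball contains $B_1$, and some $\phi\in\mathcal N$ satisfies
$$(\chi-2s)_+\le(\phi-s)_+\le\chi$$
on it. Apply Lemma 5.7(i) to the family $\{(\phi-s)_+:\phi\in\mathcal N\}$, and use the exponential moment outside the ball. We obtain
$$\pi(\chi-2s)_+\le\pi_n\chi+o_P(r^3)=o_P(r^3).$$
By Hölder's inequality,
$$\pi\big[(\chi-2s)_+^2\big]\le\big(\pi(\chi-2s)_+\big)^{3/4}(\pi\chi^5)^{1/4}=o_P(r^{9/4}).$$
Thus $\|\chi\|\le2s+o_P(r^{9/8})=o_P(r)$. ∎

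### 5.3. Proof of Theorem 3.3

(i) Keep $\hat d(0)=0$. The at most $l-1$ windows that straddle $\tau$ contribute $O_P(1/n)$ to $\mathcal L_i$. Applying Lemma 5.7(ii) to the two stationary parts of the block gives
$$\mathcal L_i=(1-a_i)\pi\hat d+a_i\tilde\pi\hat d-\hat\mu\hat d+o_P(r)=\mathcal L_1+a_ir\,\tilde\pi F_n+o_P(r).$$
Theorem 3.1 with $h=\tilde\rho/\rho$ shows that
$$\tilde\pi F_n\xrightarrow{P}J:=\tilde\pi\psi=\kappa I(\rho)(\Lambda-1).$$
Dividing by $\mathcal L_1=r(\kappa I(\rho)+o_P(1))$ proves (i).

(ii) Suppose $J>0$; the other case is symmetric. Then $\mathcal L_M>\mathcal L_1$ with probability tending to one. Divided by $r$, the summands defining $\hat\tau$ equal $F_n(X'_t)-J/2+o_P(1)$, with an error that does not depend on $t$.

Replace the innovations before time $n+l$ by independent copies. Since $F_n$ is $r^{-1}$-Lipschitz, this changes all partial sums over $t>2n$ by $O_P(r^{-1}e^{-cn})$, uniformly. The two resulting stationary series are independent of $F_n$. We may therefore condition on $F_n=F$, where $\|F\|\le C_0$ and $C_0$ is a large constant.

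Let $Y_t$ be either stationary sequence of windows, read in either direction of time, and let $\sigma$ be its marginal law. We claim that for every $\epsilon>0$ there is $A$, uniform over these $F$ and over $m\ge2$, such that
$$\mathbb P\Big(\sup_{k\ge A\log m}\Big|\frac1k\sum_{t=1}^kF(Y_t)-\sigma F\Big|>\epsilon\Big)\le\epsilon.\tag{5.6}$$

Write $F=F^{(1)}+F^{(2)}$, where $F^{(1)}$ is $F$ clipped to $[-b,b]$. Then
$$\sigma|F^{(2)}|\le C_0\Big\|\frac{\mathrm d\sigma}{\mathrm d\pi}\mathbf 1_{\{|F|>b\}}\Big\|.$$
This tends to zero as $b\to\infty$, uniformly in $F$, because $\pi(|F|>b)\le C_0^2/b^2$. By the maximal ergodic inequality, we can fix $b$ so that $F^{(2)}$ contributes at most $\epsilon/2$ in (5.6), except with probability $\epsilon/2$.

By Assumption 2.1, the covariance of $F^{(1)}(Y_t)$ at lag $j$ is at most $C_b\min(1,r^{-1}e^{-cj})$ in modulus. An average of $k$ terms therefore has variance at most $C_b(\log m)/k$. Apply Chebyshev's inequality with threshold $\epsilon/4$ at the lengths
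$$k_i=\big\lceil(1+\epsilon/(8b))^iA\log m\big\rceil,\qquad i\ge0.$$
The failure probabilities sum to at most $C_{b,\epsilon}/A$. For $k_i\le k<k_{i+1}$, the averages of lengths $k$ and $k_i$ differ by at most $\epsilon/4$. Taking $A$ large proves (5.6).

Apply (5.6), with $\epsilon<J/4$, forwards from index $\tau+1$ and backwards from index $\tau-l+1$. Recall that $\tilde\pi F_n\to J$ and $\pi F_n=0$. With probability arbitrarily close to one, every forward sum of at least $A\log m$ of the summands is positive, and every such backward sum is negative. No minimizer can then lie more than $A\log m+l$ from $\tau$. ∎
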